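# Secure Multiagent Learning with Doubly Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner in an unknown repeated game that sees only its own payoffs. Banerjee and Peng (2005) showed that such a learner can, with high probability, approach the best response payoff against stationary or converging opponents, and an opponent dependent minimax payoff against all others. We obtain these three guarantees with exponentially less exploration, as a function of the horizon, than any high-probability no-regret algorithm needs. Our learner reaches the minimax benchmark as fast as Exp3.P. Against stationary opponents it makes only $O(\ln(1/\delta)\ln\ln T)$ suboptimal plays in $T$ rounds, for failure probabilities $\delta\le 1/\ln\ln T$. A no-regret algorithm needs $\Omega(\ln(1/\delta)\ln T)$. We prove that our rate is optimal and determine the exact leading constant.

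## Introduction

A learner that knows nothing about its opponents should exploit them when they are simple and protect itself when they are not. Following Powers and Shoham (2005), Banerjee and Peng (2005) asked for an average actual payoff that is, with probability $1-\delta$, within $\epsilon$ of

**Property 1:** the best response payoff, against (eventually) stationary opponents,

**Property 2:** the best asymptotic payoff, against converging opponents, and

**Property 3:** the opponent dependent minimax (ODMM) payoff or better, against arbitrary opponents.

Their learner, NoRA, achieves all three in polynomial time, provided that $\epsilon$ is not too small relative to its exploration rate. Modern no-regret algorithms do so faster, and some of them also explore very little against stationary opponents. This approach has a limit, however. A learner that keeps its regret small with high probability must retest every bad action each time the elapsed time grows by a constant factor (Auer & Chiang 2016).

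We show that Properties 1–3 require only about $\ln\ln T$ retests. The table compares guarantees that hold with probability $1-\delta$ for a learner with $k$ actions. Its last column treats the game as fixed and takes $1/T\le\delta\le1/\ln\ln T$.

| Learner | Total shortfall from ODMM | Suboptimal plays against stationary opponents |
|---|---|---|
| NoRA, fixed exploration rate | linear in $T$ | linear in $T$ |
| Exp3.P, Exp3-IX | $O(\sqrt{kT\ln(k/\delta)})$ | $O(\sqrt{T\ln(1/\delta)})$ |
| Bubeck & Slivkins 2012 | $\tilde O(\sqrt{kT})$ | $O(\ln^2(T/\delta))$ |
| Lee et al. 2021 | $\tilde O(\sqrt{kT})$ | $O(\ln T\ln(T/\delta))$ |
| Any learner with regret $T^{1-\Omega(1)}$ | | $\Omega(\ln T\ln(1/\delta))$ |
| **This paper**, tuned to $T$ | $O(\sqrt{kT\ln(k/\delta)})$ | $\Theta(\ln\ln T\cdot\ln(1/\delta))$ |

Theorems 1–3 establish the three properties and the upper bound for a single learner. Theorem 4 shows that Property 3, at this speed, already forces the factor $\ln\ln T$. Theorem 5 gives the exact constant, including when a larger shortfall $T^\alpha$ is tolerated.

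## Multiagent Reinforcement Learning

The learner has $k\ge2$ actions. Its opponents, of any number, have a finite set $B$ of joint actions. Payoffs $R(i,b)$ are scaled to lie in $[0,1]$.

In round $t$ the learner chooses a mixed policy $\pi^t$, and the opponents choose a joint mixed policy $\rho^t$ that may depend on the whole history. Actions $I_t\sim\pi^t$ and $b_t\sim\rho^t$ are then drawn independently. The learner knows neither $R$ nor $B$, and observes only $I_t$ and $R(I_t,b_t)$.

Write $V(\pi,\rho)$ for the expected payoff, $x_{t,i}=R(i,b_t)$, and $\mu_{t,i}$ for the expected payoff of action $i$ against $\rho^t$. The total actual payoff is $G_T=\sum_{t\le T}x_{t,I_t}$, and $N_i(T)$ is the number of plays of $i$ up to round $T$. The letter $C$ denotes absolute constants.

**Definition 1** *Against a fixed policy $\rho$, let $\nu_i$ be the payoff distribution of action $i$ and $\mu_i$ its mean. The best response payoff is $\mu^*=V_{BR}(\rho)=\max_i\mu_i$, and the gap of $i$ is $\Delta_i=\mu^*-\mu_i$. The stationary regret is $\sum_i\Delta_iN_i(T)$.*

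**Definition 2** *The ODMM payoff is $V_{ODMM}(T)=\max_\eta\min_{t\le T}V(\eta,\rho^t)$, where $\eta$ ranges over the learner's mixed policies. A learner is $(\Phi,\delta)$-secure at horizon $T$ if, in every game with $k$ actions and against all opponents,*
$$P\big(G_T<T\,V_{ODMM}(T)-\Phi\big)\le\delta .$$

The ODMM payoff is never below the minimax value. To treat all opponents together, we measure how badly a policy $\eta$ fails to guarantee a level $v\in[0,1]$:
$$S_T(\eta,v)=\sum_{t\le T}\big(v-V(\eta,\rho^t)\big)^+ .$$

We use the maximal Hoeffding–Azuma inequality throughout. If each increment of a martingale started at $0$ lies in a predictable interval of length one, then the martingale exceeds $y$ within $n$ steps with probability at most $e^{-2y^2/n}$.

## Related Work

Exp3.P (Auer et al. 2002) and Exp3-IX (Neu 2015) have regret $O(\sqrt{kT\ln(k/\delta)})$ with probability $1-\delta$, which is optimal (Bacchiocchi, Cesari, & Colomboni 2026). They already attain Property 3 in $O(k\epsilon^{-2}\ln(k/\delta))$ rounds. Our contribution is to keep this speed with the least possible exploration.

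The closest work concerns learners that do well in both stochastic and adversarial bandits. Tsallis-INF (Zimmert & Seldin 2021) is optimal in both, but its guarantees concern expected payoffs. The high-probability results of Bubeck and Slivkins (2012) and Lee et al. (2021) have stationary regret of order $\ln^2T$. Auer and Chiang (2016) and Lee et al. (2021) show that this exponent is necessary when the adversarial regret bound may fail only with polynomially small probability. We go below this barrier because Properties 1–3 do not require small regret against arbitrary opponents.

Liu et al. (2026a; 2026b) study the ODMM benchmark in Markov games under the name empirical Nash value. Ito et al. (2026) and Zhang (2026) give logarithmic and polylogarithmic bounds relative to the pure maximin value and the value of a matrix game, respectively. Those two benchmarks do not require exploiting a weak stationary opponent.

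Several of our tools are borrowed.

- Falling back on a safe algorithm when payoffs disappoint appears in Powers and Shoham (2005) and Bubeck and Slivkins (2012).
- Our base learner is UCB (Auer, Cesa-Bianchi, & Fischer 2002), with fixed-confidence widths as in Abbasi-Yadkori, Pál, and Szepesvári (2011) and Jamieson et al. (2014).
- Our time grids, and staircases like that of Theorem 5, occur in bandits with few batches or switches (Cesa-Bianchi, Dekel, & Shamir 2013; Perchet et al. 2016; Simchi-Levi & Xu 2019). Here they arise with no such constraint.
- The lower bound uses the change of measure of Lai and Robbins (1985), and the sharp test uses a duality formula of Honda and Takemura (2010).

## Augmenting a Stationary Learner

If the learner plays a fixed mixed policy for $n$ rounds, it can bound from above what each action would have earned in those rounds. The largest of these bounds is a ceiling on the ODMM payoff, and it remains one whatever the opponents do later. While its own payoff stays near the ceiling, the learner is secure without exploring. It needs a new ceiling only because the old one has an error of order $n^{-1/2}$, which takes about $\sqrt{nT}$ rounds to accumulate to $\sqrt T$.

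Fix $\delta\in(0,1/2]$ and a power of two $\tau\ge2k$. For $t>0$ define
$$L=\ln\frac{64k}{\delta},\qquad h(t)=1+\Big|\log_2\frac t\tau\Big|,\qquad \ell(t)=L+2\ln h(t),\qquad \Psi(t)=\sqrt{kt\,\ell(t)} .$$
Since $L\ge\ln256$ and $|t\ell'(t)|<3$, the function $\Psi$ is increasing. Also $\ell(2t)\ge\ell(t)-2\ln2\ge\frac34\ell(t)$. We will use
$$\Psi(2t)\ge1.2\,\Psi(t),\qquad \sum_{j\in\mathbb Z}h(2^j)^{-2}<2.3,\qquad h(s)\le\frac{2t}{s}\,h(t)\ \text{ for } s\le t. \tag{1}$$

**Lemma 1** *There is a fallback learner that, against any opponents and with probability at least $1-\delta/2$, earns at least $\max_i\sum_{t\le m}\mu_{t,i}-36\Psi(m)$ in its first $m$ rounds, for all $m$.*

**Proof:** Exp3.P, tuned to $n$ rounds and confidence $\delta'$, satisfies
$$\max_i\sum_{t\le n}(x_{t,i}-x_{t,I_t})\le5.15\sqrt{nk\ln(k/\delta')}$$
with probability at least $1-\delta'$ against any adaptive adversary (Bubeck & Cesa-Bianchi 2012, Theorem 3.3). The same bound holds for all prefixes simultaneously, since an adversary could set all payoffs to zero as soon as a prefix violated it.

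Run Exp3.P on consecutive blocks of lengths $2^j$, $j\ge0$, with $\delta'=ke^{-\ell(2^j)}$. Within block $j$, the partial sums of $\mu_{t,i}-x_{t,i}$ are at most $\Psi(2^j)/2$ for every $i$, except with probability $ke^{-\ell(2^j)}$. By (1), the total failure probability is below $\delta/2$, and the total loss is at most $6\sum_{2^j\le m}\Psi(2^j)\le36\Psi(m)$. ■

**The augmentation.** Divide time into phases $r=r_0,r_0+1,\dots$ of preset lengths. Phase $r$ ends with an *audit* of $n_r$ rounds, during which the learner's mixed policy is fixed. The learner then computes a *ceiling* $u_r\le1$. Let $\bar\mu_{r,i}$ be the average of $\mu_{t,i}$ over the audit. The ceiling is *sound* if $u_r\ge\max_i\bar\mu_{r,i}$.

Each round $t$ of phase $r+1$ has the *target* $v_t=u_r-\gamma_r$, for a preset margin $\gamma_r\ge0$. In the first phase $v_t=0$. Given a nondecreasing allowance $D(t)\ge0$, the learner raises an *alarm* the first time that
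$$G_t<\sum_{s\le t}v_s-D(t).$$
It then uses the fallback learner forever.

**Lemma 2** *Suppose that all computed ceilings are sound with probability at least $1-\delta/2$. Let $T_r$ be the number of rounds up to $T$ scheduled for phase $r$. With probability at least $1-\delta$, for all $T,\eta,v$,*
$$G_T\ge Tv-T_{r_0}-\sum_{r\ge r_0}T_{r+1}\gamma_r-D(T)-1-36\Psi(T)-\Big(1+\max_r\frac{T_{r+1}}{n_r}\Big)S_T(\eta,v). \tag{2}$$

**Proof:** Let $t'$ be the smaller of $T$ and the alarm time. No alarm occurred before $t'$, and targets are at most $1$. Hence $G_{t'}\ge\sum_{t\le t'}v_t-D(T)-1$.

Let $S^{(r)}$ be the part of $S_T(\eta,v)$ contributed by audit $r$. A sound ceiling satisfies
$$u_r\ge\sum_i\eta_i\bar\mu_{r,i}\ge v-S^{(r)}/n_r .$$
So a target in phase $r+1$ falls short of $v$ by at most $\gamma_r+S^{(r)}/n_r$. In the first phase it falls short by at most $1$.

Apply Lemma 1 conditionally on the history at the alarm. The rounds after $t'$ earn at least $(T-t')v-S_T(\eta,v)-36\Psi(T)$. Adding these bounds proves (2). ■

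To obtain sound ceilings, consider an audit of $n$ rounds that plays $i$ with probability $q_i>0$. Let $Y_i$ be the total payoff received from $i$ during the audit, and put
$$U_i(\lambda)=\frac{Y_i}{nq_i}+\sqrt{\frac{2\lambda}{nq_i}} .$$
The variable $X_t=\mathbf 1\{I_t=i\}x_{t,i}$ is nonnegative, with conditional mean $q_i\mu_{t,i}$ and conditional second moment at most $q_i$. Thus $e^{y(q_i\mu_{t,i}-X_t)}$ has conditional mean at most $e^{y^2q_i/2}$ for $y\ge0$. Chernoff's method gives, against any opponents,
$$P\big(\text{the audit is completed and }U_i(\lambda)<\bar\mu_{r,i}\big)\le e^{-\lambda}. \tag{3}$$
Against stationary opponents, Bernstein's inequality gives $Y_i\le nq_i\mu_i+\sqrt{2nq_i\lambda}+\lambda/3$ except with probability $e^{-\lambda}$. This implies
$$\min\{1,U_i(\lambda)\}\le\mu_i+4\sqrt{\lambda/(nq_i)}, \tag{4}$$
the case $nq_i<\lambda$ being trivial.

**The learner.** We call the following instance AuRA (Audit by Replay Algorithm). Fix $\theta\in(0,1/4]$. Let $z_0=0$ and $z_{j+1}=\lceil(1+\theta)z_j\rceil+1$, and set $n_{\pm j}=\tau2^{\pm z_j}$. Then
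$$2\le n_{r+1}/n_r\le4\max\{\tau/n_r,\ n_r/\tau\}^\theta . \tag{5}$$
Let $r_0\le0$ be the least index with $n_{r_0}\ge2k$. Put
$$L_r=L+2\ln(1+|r|),\qquad w_r(m)=\sqrt{\frac{L_r+2\ln\min\{h(m),\log_2(2m)\}}{m}} .$$
We have $L_r\le\ell(n_r)$ because $z_j\ge j$, and $w_r$ is decreasing on $[1,\infty)$. Phase $r$ lasts $2n_r$ rounds.

1. *Learn.* Run a fresh copy of UCB for $n_r$ rounds. It plays each action once, and then plays an action maximizing its empirical mean plus $5w_r(m)$, where $m$ is that action's number of plays. Let $m_{r,i}$ be the final number of plays of $i$.
2. *Audit.* For $n_r$ rounds, play the mixed policy $q_i=m_{r,i}/n_r$. Set $u_r=\min\{1,\max_iU_i(L_r)\}$.

The margins are $\gamma_r=15\Psi(n_r)/n_r$, and the allowance is $D(t)=160\Psi(t)$.

**Lemma 3** *There is an absolute constant $C_0\ge1$ such that, against any opponents and with probability at least $1-\delta$, AuRA satisfies, for all $T\ge\tau$ and all $\eta,v$,*
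$$\frac{G_T}{T}\ge v-C_0\sqrt{\frac{kL}{\tau}}\Big(\frac\tau T\Big)^{1/3}-C_0\frac{S_T(\eta,v)}{T^{1-\theta}} . \tag{6}$$

**Proof:** By (3), some ceiling is unsound with probability at most $k\sum_re^{-L_r}<\delta/2$. We bound the terms of (2).

Since $n_{r_0-1}<2k$, inequality (5) gives $T_{r_0}\le8\sqrt{2k\tau}$.

For $r<0$, write $n_r=\tau2^{-z}$. By (5),
$$T_{r+1}\gamma_r\le120\sqrt{k\tau}\;2^{-z/4}\sqrt{L+2\ln(1+z)} .$$
The values of $z$ are distinct positive integers, so these terms sum to at most $C\sqrt{k\tau L}$.

For $r\ge0$, a round $t$ of phase $r+1$ satisfies $t\le4n_{r+1}\le16\tau(n_r/\tau)^{5/4}$. Since $\ell(n)\le CL(n/\tau)^{1/6}$ for $n\ge\tau$, its margin satisfies
$$\gamma_r\le C\sqrt{kL/\tau}\,(\tau/n_r)^{5/12}\le C\sqrt{kL/\tau}\,(\tau/t)^{1/3}.$$
Summing over $t\le T$, all the terms so far total at most $CT\sqrt{kL/\tau}\,(\tau/T)^{1/3}$. The same bound covers $D(T)+1+36\Psi(T)$.

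Finally, $T_{r+1}>0$ implies $n_r\le T$, and then (5) gives $T_{r+1}/n_r\le8T^\theta$. ■

Given $\epsilon\in(0,1)$, we say that AuRA is *tuned to $\epsilon$* if $\tau$ is the least power of two with $\tau\ge4C_0^2kL/\epsilon^2$. The first error term in (6) is then at most $\epsilon/2$, and
$$\tau=O\big(k\epsilon^{-2}\ln(k/\delta)\big).$$
This tuning does not use the length of the game.

## (Eventually) Stationary Opponents

Part (b) of the next theorem is our main improvement. It does not assume a unique best response.

**Theorem 1** *(a) Suppose that the opponents play $\rho$ after round $t_0\ge0$. With probability at least $1-\delta$, AuRA tuned to $\epsilon$ has $G_T/T\ge V_{BR}(\rho)-\epsilon$ for all*
$$T\ge\max\big\{\tau,\ (2C_0t_0/\epsilon)^{1/(1-\theta)}\big\}.$$

*(b) Suppose that the opponents always play $\rho$, and let $\tau\ge 2k$ be any power of two. With probability at least $1-\delta$, for all $T\ge\tau$ and all $i$ with $\Delta_i>0$,*
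$$N_i(T)\le\frac{CM}{\Delta_i^2}\,\ln\frac{kM\ln(e/\Delta_i)}{\delta},\qquad\text{where } M=\frac{\ln\ln T}{\theta}.$$

**Proof:** For (a), apply (6) with $\eta$ a best response and $v=V_{BR}(\rho)$, so that $S_T\le t_0$.

For (b), we analyze AuRA with its alarm disabled, and show that on a good event the alarm condition never holds.

*The good event.* We require the following for all phases $r$, actions $i$ and rounds $t$.

1. Whenever the UCB copy of phase $r$ has $m\ge1$ samples of $i$, their mean is within $w_r(m)$ of $\mu_i$.
2. Audit $r$ satisfies (4) with $\lambda=L_r$.
3. Audit $r$ plays $i$ at most $2m_{r,i}+L_r$ times.
4. $G_t\ge\sum_{s\le t}V(\pi^s,\rho)-\Psi(t)$.

A violation of item 1 with $2^j\le m<2^{j+1}$ requires a centered partial sum of absolute value above $\sqrt{2^j\lambda_j}$, where
$$\lambda_j=L_r+2\ln\min\{h(2^j),h(2^{j+1}),j+1\}.$$
This has probability at most $2e^{-\lambda_j}$, and by (1) these probabilities sum to at most $13e^{-L_r}$.

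Items 2 and 3 each fail with probability at most $e^{-L_r}$. For item 3, this follows from $E[e^N]\le e^{2m}$ for a binomial variable $N$ of mean $m$. By Hoeffding–Azuma, item 4 fails on $(2^{j-1},2^j]$ with probability at most $e^{-\ell(2^j)}$. The total failure probability is at most $2.3(15k+1)e^{-L}<\delta$.

*Counting plays.* On the good event, the UCB index of an action $i$ with $m\ge1$ samples lies in $[\mu_i+4w_r(m),\ \mu_i+6w_r(m)]$. If that action is played again, comparison with a best response gives
$$\Delta_i\le6w_r(m). \tag{7}$$
Thus $m\Delta_i^2\le36(L_r+2\ln\log_2(2m))$. When $m\Delta_i^2\ge1$, we have $\log_2(2m)\le\log_2(2m\Delta_i^2)\log_2(2/\Delta_i^2)$. Solving for $m\Delta_i^2$ yields
$$m_{r,i}\le C\big(L_r+\ln\ln(e/\Delta_i)\big)/\Delta_i^2 .$$
Phase $r$ plays $i$ at most $3m_{r,i}+L_r$ times. Since $z_j\ge(1+\theta)^{j-1}$ for $j\ge1$, every phase begun by round $T$ has $|r|\le CM$. Summing over phases gives the stated bound.

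*Targets are at most $\mu^*$.* Consider the last time that the UCB copy of phase $r$ chooses its most played action. That action then has at least $n_r/k-1\ge n_r/(2k)\ge1$ samples, and its index is the largest. Since $w_r$ decreases, every action $i$ satisfies
$$\mu_i+4w_r(m_{r,i})\le\mu^*+6w_r\big(n_r/(2k)\big).$$
By (1), $L_r+2\ln h(n_r/(2k))\le3\ell(n_r)$. The right side is therefore at most $\mu^*+6\sqrt6\,\Psi(n_r)/n_r\le\mu^*+\gamma_r$. By item 2, $u_r-\gamma_r\le\mu^*$.

*Payoffs stay near $\mu^*$.* Call $\mu^*-V(\pi^t,\rho)$ the loss of round $t$. Consider the first $m$ rounds of the UCB copy of phase $r$. The first plays of the actions lose at most $\min\{k,m\}\le\sqrt{km}$.

If $i$ has $a_i\ge1$ further plays, they lose at most $6a_iw_r(a_i)$, by (7). Concavity gives $\sum_ia_i\ln(2m/a_i)\le m\ln(2k)$. Together with (1), this shows
$$\sum_i\big(a_iw_r(a_i)\big)^2\le m\big(L_r+2\ell(m)\big).$$
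By Cauchy–Schwarz, the $m$ rounds lose at most
$$7\sqrt{km\big(L_r+2\ell(m)\big)} . \tag{8}$$
A complete audit loses $\sum_im_{r,i}\Delta_i$, the same as the UCB run that it replays.

Now fix a round $t$ in phase $r$. If $r\le0$ then $t\le4n_r$, and if $r\ge1$ then $t\ge n_{r-1}$. In both cases $1+|r|\le h(t)+2$, so $L_r\le2\ell(t)$. By (8), the current phase has lost at most $28\Psi(t)$.

Each earlier phase $r'$ lost at most $25\Psi(n_{r'})$. The numbers $n_{r'}$ are distinct powers of two not exceeding $t/2$, so by (1) these losses total at most $125\Psi(t)$. With item 4,
$$G_t\ge t\mu^*-154\Psi(t)\ge\sum_{s\le t}v_s-D(t).$$
Hence no alarm occurs. ■

Taking $\theta=1/4$ and $\delta=1/T$ gives expected stationary regret
$$O\Big(\ln T\,\ln\ln T\sum_{i:\Delta_i>0}1/\Delta_i\Big),$$
where no-regret learners at this confidence need order $\ln^2T$. For a fixed game and fixed $\delta$, the bound in (b) grows as $\ln\ln T\cdot\ln\ln\ln T$. This is consistent with the logarithmic lower bound of Lai and Robbins (1985), which concerns expectations.

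## Converging Opponents

Suppose that after round $t_\epsilon$ the opponents' policies stay in a set $\mathcal N$ of $\ell_1$-diameter at most $\epsilon/2$. Every converging sequence has this property. As in Banerjee and Peng (2005), the benchmark is $V_{\max}=\sup_{\rho\in\mathcal N}V_{BR}(\rho)$. The learner knows neither $\mathcal N$ nor $t_\epsilon$, and both may depend on the play.

**Theorem 2** *With probability at least $1-\delta$, AuRA tuned to $\epsilon$ has $G_T/T\ge V_{\max}-\epsilon$ for all*
$$T\ge\max\big\{\tau,\ (4C_0t_\epsilon/\epsilon)^{1/(1-\theta)}\big\}.$$
*On the same event, if $\rho^t\to\rho$ then $\liminf_TG_T/T\ge V_{BR}(\rho)$.*

**Proof:** Take any $\rho\in\mathcal N$ and a best response $\eta$ to it. For $t>t_\epsilon$ we have $V(\eta,\rho^t)\ge V_{BR}(\rho)-\epsilon/4$. So $v=(V_{BR}(\rho)-\epsilon/4)^+$ gives $S_T(\eta,v)\le t_\epsilon$, and (6) proves the first claim.

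For the second, let $\eta$ be a best response to the limit $\rho$. For every $v<V_{BR}(\rho)$, the sum $S_T(\eta,v)$ is bounded in $T$. Both error terms of (6) therefore tend to zero. ■

The exponent of $t_\epsilon/\epsilon$ can be made arbitrarily close to $1$, at the cost of the factor $1/\theta$ in Theorem 1(b). No-regret learners attain exponent exactly $1$. Theorem 4(b) shows that this forces $\Omega(\ln T)$ retests.

## Arbitrary Opponents

The opponents may now adapt to the learner and correlate their actions with one another.

**Theorem 3** *Against any opponents, with probability at least $1-\delta$, AuRA tuned to $\epsilon$ has*
$$\frac{G_T}{T}\ge V_{ODMM}(T)-\frac\epsilon2\Big(\frac\tau T\Big)^{1/3}\qquad\text{for all }T\ge\tau=O\big(k\epsilon^{-2}\ln(k/\delta)\big).$$
*If instead $T\ge4k$ is given and $T/2<\tau\le T$, then AuRA is $\big(C\sqrt{kT\ln(k/\delta)},\,\delta\big)$-secure at horizon $T$.*

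**Proof:** For each $T$, let $v=V_{ODMM}(T)$ and let $\eta$ attain it. Then $S_T(\eta,v)=0$. Inequality (6) holds for all $T,\eta,v$ on one event, so it applies to this choice and gives both claims. ■

## The Price of Security

We now show that the repeated audits are necessary. Fix a game and a stationary policy $\rho$. Assume that some best response $a$ has payoff variance $\sigma^2>0$, so that $0<\mu^*<1$.

For a distribution $\nu$ on $[0,1]$ and $0\le y<1$, let $K(\nu,y)$ be the infimum of $\mathrm{KL}(\nu\|\nu')$ over distributions $\nu'$ on $[0,1]$ with mean above $y$. Honda and Takemura (2010) showed that $K$ is continuous in $y$ and that
$$K(\nu,y)=\max_{0\le\lambda\le1/(1-y)}E_{X\sim\nu}\ln\big(1-\lambda(X-y)\big). \tag{9}$$
For $\Delta_i>0$, put $K_i=K(\nu_i,\mu^*)\in(0,\infty)$. If payoffs are $0$ or $1$ and the means are bounded away from both, then $K_i=\Theta(\Delta_i^2)$.

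**Theorem 4** *Fix $i$ with $\Delta_i>0$ and $\xi\in(0,1/5)$. There are $c>1$ and $\delta_0>0$, depending only on the game, $\rho$, $i$ and $\xi$, with the following property. Let $\delta\le\delta_0$ and $\sqrt{T\ln(1/\delta)}\le\Phi\le T$. Against $\rho$, with probability at least $1-\xi$,*
$$N_i(T)\ge(1-5\xi)\,J\,\frac{\ln(1/\delta)}{K_i}$$
*in each of these cases.*

*(a) The learner is $(\Phi,\delta)$-secure at horizon $T$, and $J$ is the largest integer with $(c\Phi)^{2-2^{1-J}}\le T$.*

*(b) For some $\kappa\ge1$, in every game and for every $s$, the learner earns at least $TV_{BR}(\tilde\rho)-\Phi-\kappa s$ with probability at least $1-\delta$ whenever the opponents play a fixed $\tilde\rho$ after round $s$. Here $J=\lfloor\ln(T/\lceil\Phi\rceil)/\ln\lceil c\kappa\rceil\rfloor$.*

By Hoeffding–Azuma, a learner whose actual regret is at most $\Phi$ with probability $1-\delta$ satisfies (b) with $\kappa=1$, after doubling $\Phi$ and $\delta$. Part (b) is thus a form of the barrier of Auer and Chiang (2016). Part (a) is the new bound.

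**Proof:** Choose $\nu'$ with mean $\mu^*+g$, where $g>0$, and with $K'=\mathrm{KL}(\nu_i\|\nu')\le(1+\xi)K_i$. We may take $\nu'$ to be finitely supported, by moving to $1$ any mass outside the support of $\nu_i$.

The learner's observations depend only on the payoff distribution of each action. We may therefore work in a game whose columns are all payoff vectors over a suitable finite set, in which the opponent chooses these distributions freely. Define two modifications of $\rho$:

- $\rho'_s$ multiplies $\nu_a$ by the density $1+\zeta(x)$, where $\zeta(x)=(x-\mu^*)/(2\sqrt s)$. This raises the mean of $a$ by $f=\sigma^2/(2\sqrt s)$.
- $\rho''$ replaces $\nu_i$ by $\nu'$.

*One window.* Let $1\le s<s'\le T$. Consider an opponent that plays one of $\rho,\rho'_s$ up to round $s$, plays $\rho''$ during $(s,s']$, and afterwards keeps every action's mean at most $v$. Let $Q$ be the law of the learner's observations against it, and $P$ the law against $\rho$. Suppose that for some $\Phi'\ge\Phi$,
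$$Q(G_T<Tv-\Phi')\le\delta\qquad\text{and}\qquad s'(v-\mu^*)>3\Phi'. \tag{10}$$
Let $N$ count the plays of $i$ in $(s,s']$, and let $N_0=(1-3\xi)\ln(1/\delta)/K'$. We claim that $P(N\le N_0)\le\xi^2$ if $\delta_0$ is small enough.

Let $E=\{N\le N_0,\ G_{s'}\le s'\mu^*+\Phi'\}$. Hoeffding–Azuma gives $P(N\le N_0)\le P(E)+\delta^2$. Under $Q$, given the first $s'$ rounds, the remaining payoff is at most $(T-s')v+\Phi'$ with probability at least $1/2$. Together with $E$, this makes $G_T<Tv-\Phi'$. Hence $Q(E)\le2\delta$.

The likelihood ratio $dP/dQ$ of the first $s'$ observations is a product $Z_1Z_2$, where $Z_1$ comes from the rounds up to $s$ and $Z_2$ from the window. Since $1/(1+\zeta)\le1-\zeta+2\zeta^2$ for $|\zeta|\le1/2$,
$$E_P[Z_1]\le\big(1+1/(8s)\big)^s<2 .$$
Thus $P(Z_1>\delta^{-\xi})\le2\delta^\xi$.

Under $P$, the variable $\ln Z_2$ is the position after $N$ steps of a random walk whose steps have mean $K'$ and some finite variance $W$. Kolmogorov's maximal inequality gives
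$$P\big(N\le N_0,\ Z_2>\delta^{-(1-2\xi)}\big)\le\frac{N_0W}{\xi^2\ln^2(1/\delta)} .$$
On the rest of $E$ we have $Z_1Z_2\le\delta^{\xi-1}$, so that part has $P$-probability at most $2\delta^\xi$. Altogether,
$$P(N\le N_0)\le\delta^2+4\delta^\xi+\frac{W}{K'\xi^2\ln(1/\delta)},$$
which proves the claim.

Suppose that $J$ disjoint windows satisfy (10). By Markov's inequality, with probability at least $1-\xi$, at least $(1-\xi)J$ of them have $N>N_0$. This gives the stated bound. It remains to find the windows. Put $c=25/(g\sigma^2)$.

*Windows for (a).* After subtracting $\mu^*$, the means of actions $a$ and $i$ (rows) against $\rho'_s$ and $\rho''$ (columns) are
$$\begin{pmatrix}f&0\\-\Delta_i&g\end{pmatrix}.$$
Let $d=f+\Delta_i+g\le2$ and $v=\mu^*+fg/d$. The policy that plays $i$ with probability $f/d$, and $a$ otherwise, earns $v$ against both columns. Conversely, the mixture $(g/d)\rho'_s+(1-g/d)\rho''$ holds every action to at most $v$.

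Let the opponent play $\rho'_s$, then $\rho''$, then this mixture. Then $V_{ODMM}(T)\ge v$, so security gives the first condition of (10) with $\Phi'=\Phi$. Since $v-\mu^*\ge g\sigma^2/(4\sqrt s)$, the second holds whenever $s'\ge c\Phi\sqrt s/2$. The endpoints
$$s_j=\big\lfloor(c\Phi)^{2-2^{1-j}}\big\rfloor,\qquad j=0,\dots,J,$$
give $J$ such windows.

*Windows for (b).* Let the opponent play $\rho$ up to round $s\ge\Phi$ and $\rho''$ afterwards. Then (10) holds with $v=\mu^*+g$, $\Phi'=\Phi+\kappa s$ and $s'=\lceil c\kappa\rceil s$. Take the endpoints $s_j=\lceil\Phi\rceil\lceil c\kappa\rceil^j$. ■

For $\Phi=C\sqrt{kT\ln(k/\delta)}$ and $\delta\ge T^{-O(1)}$, part (a) has $J=(1-o(1))\log_2\ln T$. So for such a game and $1/T\le\delta\le1/\ln\ln T$, Theorem 1(b) with $\theta=1/4$ has the optimal order. With cheaper audits and a known horizon, the constant can be matched too.

**Theorem 5** *Fix $k$ and $\beta>0$, let $\delta=T^{-\beta}$, and let $T\to\infty$. Consider either of two cases:*

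*(i) $\Phi=C_1\sqrt{kT\ln(k/\delta)}$ for a large enough absolute constant $C_1$, and $J=\lceil\log_2\log_2T\rceil$.*

*(ii) $\Phi=T^\alpha$ with $1/2<\alpha<1$, and $J=\lfloor\log_2\frac{2\alpha}{2\alpha-1}\rfloor$, where this logarithm is not an integer.*

*There are learners, $(\Phi,\delta)$-secure at horizon $T$ for all large $T$, with the following property. In every game, against every stationary $\rho$ with a unique best response of positive variance, each suboptimal action satisfies*
$$\frac{N_i(T)}{J\ln(1/\delta)}\longrightarrow\frac1{K_i}\qquad\text{in probability.}$$
*No sequence of $(\Phi,\delta)$-secure learners attains a smaller limit.*

**Proof:** Theorem 4(a) gives the lower bound in both cases. For the upper bound we use Lemma 2 with $T/2<\tau\le T$. Put $L'=L+\ln J\sim\ln(1/\delta)$ and $\omega=1/\ln\ln T$.

*The learner.* Begin the first phase by playing each action $\lceil\sqrt{\ln T}\rceil$ times. Let $\hat\nu_i$ be the empirical distributions and $\hat a$ the empirically best action. Let $y$ be $1-\omega$ times the empirical mean of $\hat a$. For $i\ne\hat a$, let $\lambda_i$ attain
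$$\hat K_i=\max_{0\le\lambda\le(1-\omega)/(1-y)}E_{X\sim\hat\nu_i}\ln\big(1-\lambda(X-y)\big).$$
The logarithm here has absolute value at most $\ln(1/\omega)$ for all $X\in[0,1]$.

Next run $J$ consecutive audits, each ending a phase, and then play $\hat a$ until round $T$. In audit $r$, play each $i\ne\hat a$ with probability
$$q_i=\min\Big\{\frac1{2k},\ \frac{(1+\omega)L'}{n_r\hat K_i}\Big\},$$
and play $\hat a$ otherwise. Action $i\neq\hat a$ *passes* if $\sum_t\ln F_t\ge L'$ over the audit, where
$$F_t=1-\lambda_i\mathbf 1\{I_t=i\}(x_{t,i}-y).$$
If all pass, set $u_r=\min\{1,\max\{y,U_{\hat a}(L')\}\}$. Otherwise set $u_r=1$. Use the margins $\gamma_r=6\sqrt{L'/n_r}$ and the constant allowance $D=\sqrt{TL'}$. The audit lengths for $r=1,\dots,J$ are
$$\text{(i) } n_r=\Big\lceil\max\big\{\sqrt T,\ T\,2^{-2^{J-r}-(J-r)}\big\}\Big\rceil,\qquad\text{(ii) } n_r=\Big\lceil(\Phi/\ln T)^{2-2^{1-r}}\Big\rceil .$$

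*Security.* Against any opponents, $F_t>0$ has conditional mean $1-\lambda_iq_i(\mu_{t,i}-y)\le e^{-\lambda_iq_i(\mu_{t,i}-y)}$. So the running product of $F_te^{\lambda_iq_i(\mu_{t,i}-y)}$ is a nonnegative supermartingale. The probability that $i$ passes while $\bar\mu_{r,i}\ge y$ is therefore at most $e^{-L'}$. With (3), all ceilings are sound except with probability $kJe^{-L'}<\delta/2$.

Put $n_{J+1}=T$. By Lemma 2 with $S_T=0$, for large $T$ the shortfall from ODMM is at most
$$C\sqrt{kTL}+n_1+6\sqrt{L'}\sum_{r=1}^J\frac{n_{r+1}}{\sqrt{n_r}} .$$
In case (i), $n_1=\lceil\sqrt T\rceil$ and $n_{r+1}/\sqrt{n_r}\le C\sqrt T\,2^{-(J-r)/2}+2T^{1/4}$. The shortfall is at most $C\sqrt{kTL}$.

In case (ii), $\alpha(2-2^{-J})>1$. Hence $n_1$ and every ratio $n_{r+1}/\sqrt{n_r}$ are at most $2\Phi/\ln T$ for large $T$. The shortfall is $o(\Phi)$.

*Stationary opponents.* Again we disable the alarm and show that it would not be raised. The supports are finite, so $\|\hat\nu_i-\nu_i\|_1\le(\ln T)^{-1/5}$ for all $i$ with probability tending to one. Condition on initial samples with this property.

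For large $T$ we then have $\hat a=a$ and $y<\mu^*$, and $y\to\mu^*$. The expectation defining $\hat K_i$ differs from its value under $\nu_i$ by $o(\omega)$, uniformly in $\lambda$. That expectation is concave in $\lambda$ and vanishes at $0$, so shrinking the range of $\lambda$ loses at most a fraction $\omega$ of its maximum. By (9) and continuity, $\hat K_i\to K_i$.

In each audit, $\sum_t\ln F_t$ consequently has mean at least $(1+\omega/2)L'$ and variance $O(L'\ln^2(1/\omega))$. By Chebyshev's inequality, the probability that any test fails is
$$O\Big(\frac{J\ln^2(1/\omega)}{\omega^2L'}\Big)\to0 .$$
Since $q_a\ge1/2$, inequality (4) now shows that all targets are at most $\mu^*$ with probability tending to one.

The number of audit plays of $i$ is a sum of independent Bernoulli variables with mean $(1+o(1))JL'/K_i$. By Chebyshev's inequality, its ratio to this mean tends to one in probability. The initial samples add only $o(L')$ plays.

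Finally, the suboptimal plays cost $o(\sqrt T)$ in total, and the largest fluctuation of the payoff is $O(\sqrt T)$ in probability. Both are $o(D)$, so the probability of an alarm tends to zero. ■

In case (ii), the optimal learner tests each bad action once if $\alpha>2/3$, twice if $4/7<\alpha<2/3$, three times if $8/15<\alpha<4/7$, and so on. Each test takes asymptotically $\ln(1/\delta)/K_i$ plays.

## Conclusion

The three guarantees of Banerjee and Peng cost much less exploration than the no-regret property used to obtain them. AuRA reaches the ODMM payoff as fast as Exp3.P while retesting each bad action only $O(\ln\ln T)$ times, and no equally secure learner improves on this order.

Some questions remain. At constant $\delta$, our upper and lower bounds differ by a factor $\ln\ln\ln T$. The learner of Theorem 5 needs the horizon, and its constant is attained in probability; we have not determined the exact constant for expected regret. We have also not addressed equilibrium selection in self-play.
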